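# Keeping every positive eigenvector overshoots non-Euclidean distances: a short proof of suboptimality in classical scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

When its input is not Euclidean, classical multidimensional scaling is usually run by keeping every positive eigenvector. Tsang and Pereira showed that this is suboptimal for least-squares error on the squared distances, by decomposing the error and bounding its terms. We give a proof of a few lines that needs neither the decomposition nor the bounds. No fitted distance is too short and at least one is too long, so shrinking the configuration slightly must help. This gives a strict improvement for every non-Euclidean symmetric matrix of nonnegative dissimilarities with zero diagonal. We also recover their error formula, their bounds and the guarantees of their two algorithms. A six-point metric shows by hand that deleting a positive eigenvector can lower the error.

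## 1 Introduction

Multidimensional scaling (MDS) places objects in Euclidean space so that their distances imitate a given table of dissimilarities; see [1] for its many uses. The classical version [11] reads the coordinates off the eigenvectors of a centred matrix. The fit is exact when no eigenvalue is negative, and otherwise no exact fit exists [9]. In the latter case the custom is to keep the positive eigenvalues and discard the rest, which best approximates the centred matrix [6].

Tsang and Pereira [12] showed that this custom is suboptimal for the squared distances themselves, and gave two better algorithms. They split the error into three terms, bound it on both sides by functions of the eigenvalues, and note that the custom minimizes neither bound. They caution that the minima of the bounds need not locate the minimum of the error, and exhibit the actual improvement on a 296-point dataset. Sonthalia et al. [10] derive a similar decomposition through a Householder reflection and five lemmas, and estimate one of its terms heuristically. Deng et al. [3] extend that decomposition and optimize a lower bound.

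We look instead at the sign of the error on each pair of points. This proves strict suboptimality for every non-Euclidean input (Section 3), using only the spectral theorem. The later sections cover the remaining results of [12], and the proof in Section 3 does not depend on them.

The ingredients are not new. The pairwise expansion (1) below appears in Mardia and Riley [7, §4] and in Lim and Mémoli [4, §2.2], and the latter observe that the customary solution shortens no distance. Rescaling the classical solution to improve its fit is also an old idea; see Malone, Tarazaga and Trosset [5], which we cite from memory. The eigenvalue cutoff is from [12]. Our contribution is to put these together in place of the error analysis.

## 2 Preliminaries

Let $D=[d_{ij}^2]$ be a symmetric $n\times n$ matrix, $n\ge2$, with zero diagonal and nonnegative entries. We do not need the triangle inequality. With $I$ the identity and $J$ the all-ones matrix, put
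$$H=I-\tfrac1nJ,\qquad B=[b_{ij}]=-\tfrac12HDH .$$
Since $B$ is symmetric and annihilates constant vectors, $B=\sum_{k=1}^{n-1}\lambda_k\vec v_k\vec v_k^{\,T}$, where $\lambda_1\ge\dots\ge\lambda_{n-1}$ and the $\vec v_k$ are orthonormal, each with entries $v_{ik}$ summing to zero. Write
$$a_{ijk}=(v_{ik}-v_{jk})^2\ge0 .$$

Let $\vec u$ be the difference of the $i$th and $j$th standard basis vectors. Then $H\vec u=\vec u$, so $\vec u^{\,T}B\vec u=-\frac12\vec u^{\,T}D\vec u=d_{ij}^2$. That is,
$$d_{ij}^2=b_{ii}+b_{jj}-2b_{ij}=\sum_k\lambda_ka_{ijk}.\tag{1}$$

A configuration is a matrix $X$ whose rows are points $\vec x_1,\dots,\vec x_n$. Its error is
$$L(X)=\sum_{i,j}\left(\|\vec x_i-\vec x_j\|^2-d_{ij}^2\right)^2 .$$
Any weights $\mu_k\ge0$ define a configuration in which $\vec x_i$ has $k$th coordinate $\sqrt{\mu_k}\,v_{ik}$, so that
$$\|\vec x_i-\vec x_j\|^2=\sum_k\mu_ka_{ijk}.\tag{2}$$
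The customary solution $X_+$ takes $\mu_k=\max(\lambda_k,0)$. The solution $X_c$ with *cutoff* $c$ takes $\mu_k=\max(\lambda_k-c,0)$.

## 3 Least-squares error

Suppose $B$ has a negative eigenvalue, and let $\vec x_i$ be the points of $X_+$. Subtracting (1) from (2) shows that all the errors have the same sign:
$$e_{ij}:=\|\vec x_i-\vec x_j\|^2-d_{ij}^2=\sum_{\lambda_k<0}|\lambda_k|\,a_{ijk}\ \ge\ 0 .$$
No $\vec v_k$ is constant, so $e_{ij}>0$ for some pair. For that pair $\|\vec x_i-\vec x_j\|^2>d_{ij}^2\ge0$, so the two points differ in some coordinate, and the nonnegative quantity
$$f_{ij}:=\sum_{\lambda_k>0}a_{ijk}$$
is positive too. Hence $\sum_{i,j}e_{ij}f_{ij}>0$.

By (2), a cutoff $c$ between zero and the least positive eigenvalue shortens each squared distance by exactly $cf_{ij}$. Therefore
$$L(X_c)=\sum_{i,j}(e_{ij}-cf_{ij})^2=L(X_+)-2c\sum_{i,j}e_{ij}f_{ij}+c^2\sum_{i,j}f_{ij}^2,\tag{3}$$
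and for small $c>0$ the linear term wins. This completes the proof of the main result.

**Theorem 1.** *If $B$ has a negative eigenvalue, then $L(X_c)<L(X_+)$ for all sufficiently small $c>0$. Thus $X_+$ is not even a local minimum of $L$, and it is beaten using the same eigenvectors and no extra dimensions.*

If $B$ has no negative eigenvalue, then (1) and (2) give $L(X_+)=0$, so the hypothesis is necessary.

The same signs also settle least-squares on the non-squared distances. Under the hypothesis of Theorem 1, scale $X_+$ by $1-\varepsilon$. The derivative of $\sum_{i,j}(\|\vec x_i-\vec x_j\|-d_{ij})^2$ at $\varepsilon=0$ is then $-2\sum_{i,j}(\|\vec x_i-\vec x_j\|-d_{ij})\,\|\vec x_i-\vec x_j\|$, which is negative.

## 4 Error bounds

We next recover the formula and bounds of [12]. The calculation is essentially theirs, done entrywise and with Cauchy–Schwarz replacing their extremal argument. The underlying linear map was studied earlier by Critchley [2].

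Let $R=[r_{ij}]$ and $S=[s_{ij}]$ be symmetric with zero row sums. Then
$$\sum_{i,j}(r_{ii}+r_{jj}-2r_{ij})(s_{ii}+s_{jj}-2s_{ij})=2n\sum_ir_{ii}s_{ii}+2\operatorname{tr}(R)\operatorname{tr}(S)+4\operatorname{tr}(RS),\tag{4}$$
because each mixed term, such as $r_{ii}s_{ij}$, sums to zero along a row or column. Moreover,
$$(\operatorname{tr}R)^2\le n\sum_ir_{ii}^2\le(n-1)\|R\|_F^2 .\tag{5}$$
The first inequality is Cauchy–Schwarz. For the second, $r_{ii}=-\sum_{j\ne i}r_{ij}$ gives $r_{ii}^2\le(n-1)\sum_{j\ne i}r_{ij}^2$; add $(n-1)r_{ii}^2$ to both sides and sum over $i$.

Now translate any configuration $X$ to have mean zero, and take $S=R=B-XX^T$. By (1), $d_{ij}^2-\|\vec x_i-\vec x_j\|^2=r_{ii}+r_{jj}-2r_{ij}$, so (4) and (5) give the following.

**Theorem 2** (Tsang and Pereira). *For every configuration $X$ with mean zero, and $R=B-XX^T$,*
$$L(X)=2n\sum_ir_{ii}^2+2(\operatorname{tr}R)^2+4\|R\|_F^2$$
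*and*
$$4(\operatorname{tr}R)^2+4\|R\|_F^2\ \le\ L(X)\ \le\ 2(\operatorname{tr}R)^2+(2n+2)\|R\|_F^2 .$$

Both bounds are attained in their example $D=J-I$, $X=0$. There $R=H/2$, and all three members of (5) equal $(n-1)^2/4$.

## 5 Improved algorithms

The first algorithm of [12] uses the bounds to propose cutoffs and then tests them. Working pair by pair, we can instead minimize the true error over all real cutoffs.

Allow only the top $t\le n-1$ eigenvectors, setting $\mu_k=0$ for $k>t$. For $q=1,\dots,t$, let $c$ range over $[\lambda_{q+1},\lambda_q]$, or over $(-\infty,\lambda_t]$ when $q=t$. Cutoffs above $\lambda_1$ give the same configuration as $c=\lambda_1$. On the $q$th interval the error is
$$\sum_{i,j}(g_{ij}-ch_{ij})^2,\qquad g_{ij}=\sum_{k\le q}\lambda_ka_{ijk}-d_{ij}^2,\qquad h_{ij}=\sum_{k\le q}a_{ijk}.$$
It is minimized at the point of the interval nearest to $\sum g_{ij}h_{ij}/\sum h_{ij}^2$. Passing from $q$ to $q+1$ takes $\mathcal O(n^2)$ arithmetic operations, so once $B$ is diagonalized, the best cutoff is found in $\mathcal O(n^3)$.

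The result is at least as good as any cutoff that the bounds could propose, and as the customary choice $c=0$. With no limit on the dimension ($t=n-1$) and a negative eigenvalue present, Theorem 1 makes it strictly better than $X_+$.

The second algorithm of [12] optimizes all the weights. By (1) and (2), it minimizes
$$L=\sum_{i,j}\Big(\sum_k(\mu_k-\lambda_k)a_{ijk}\Big)^2\qquad\text{subject to }\mu_k\ge0,$$
which is a nonnegative least-squares problem and hence convex. By (4), the objective is
$$(\vec\mu-\vec\lambda)^T\left(2nW^TW+2J+4I\right)(\vec\mu-\vec\lambda),\qquad W=[v_{ik}^2],$$
with $I$ and $J$ now of order $n-1$. This is their quadratic program without the constant eigenvector, which affects no distance. It can be set up in $\mathcal O(n^3)$ operations and solved by the same method [8], which takes $\mathcal O(n^3\ell)$ arithmetic operations on rational data of bit length $\ell$. Every cutoff solution is feasible, so the optimum also strictly beats $X_+$ whenever $B$ has a negative eigenvalue.

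As a supplement, we can say how small a cutoff is small enough. Let $\nu=\sum_{\lambda_k<0}|\lambda_k|$. Starting from $X_+$, lower each positive weight $\lambda_k$ by some $s_k$ with $0\le s_k\le\min(\lambda_k,c)$, and put $m=\sum s_k$. Each squared distance falls by $f'_{ij}=\sum_{\lambda_k>0}s_ka_{ijk}$, so the error changes by $-2\sum e_{ij}f'_{ij}+\sum (f'_{ij})^2$.

For the first sum, apply (4) to $\sum_{\lambda_k<0}|\lambda_k|\vec v_k\vec v_k^{\,T}$ and $\sum_{\lambda_k>0}s_k\vec v_k\vec v_k^{\,T}$. These have nonnegative diagonals and zero product, so $\sum e_{ij}f'_{ij}\ge2\nu m$. For the second, Bessel's inequality gives $\sum_ka_{ijk}\le2$, so $0\le f'_{ij}\le2c$. Also $\sum_{i,j}a_{ijk}=2n$, so $\sum f'_{ij}=2nm$ and $\sum(f'_{ij})^2\le4ncm$. The error therefore falls by at least $4m(\nu-nc)$. Taking $s_k=\min(\lambda_k,c)$, or $s_k\in\{0,\lambda_k\}$, gives the following.

**Theorem 3.** *Suppose $B$ has a negative eigenvalue. Every cutoff $0<c<\nu/n$ has strictly smaller error than $X_+$. So does deleting from $X_+$ any nonempty set of eigenvectors whose eigenvalues lie in $(0,\nu/n)$.*

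## 6 Example calculations

Six points suffice to see that fewer dimensions can give a better fit. Take the shortest-path metric on a cycle of length six, a case of [4, Example 2.8]. Then $D$ is circulant with first row $(0,1,4,9,4,1)$. The Fourier vectors of frequency $h=1,2,3$ are eigenvectors of $B$, with eigenvalues
$$-\tfrac12\sum_{j=0}^5d_{0j}^2\cos(\pi hj/3)=6,\ -2,\ \tfrac32$$
and multiplicities $2,2,1$. Thus $X_+$ consists of the points
$$\left(\sqrt2\cos\tfrac{\pi j}3,\ \sqrt2\sin\tfrac{\pi j}3,\ \tfrac12(-1)^j\right),\qquad j=0,\dots,5 .$$
Deleting the eigenvector of the least positive eigenvalue flattens them into a regular hexagon. Table 1 shows that the error drops from 96 to 66.

| | Dimensions | Adjacent (12) | Two apart (12) | Opposite (6) | $L$ |
|---|---|---|---|---|---|
| Input | | 1 | 4 | 9 | |
| All positive eigenvectors | 3 | 3 | 6 | 9 | 96 |
| Top two eigenvectors | 2 | 2 | 6 | 8 | 66 |
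| Cutoff $c=1$ | 3 | 2 | 5 | 7 | 48 |

**Table 1:** Squared distances and errors for the six-cycle. Parentheses give the number of ordered pairs of each kind.

Here the deleted eigenvalue $3/2$ exceeds $\nu/n=2/3$, so the condition in Theorem 3 is sufficient but not necessary. It does apply to the dataset of [12], which has $n=296$ and a reported eigenvalue $-0.387203$, giving $\nu/n>0.0013$. The least positive eigenvalue reported there is $0.000018$, so these figures alone guarantee that discarding its eigenvector improves the fit.
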